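# Hijacking Is Overfitting: The Limits of Attack and Defense for Offline Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms rank generative models on logged samples using few calls to a reward model. Hosseini et al. (2026) showed that an adversary who knows the log can hijack UCB by slightly changing the reward model's weights, and they left a complete defense open. We determine how much protection any algorithm can have. Consider an evaluator that reads $k$ of the $n$ logged samples of each arm, uses $b$ secret random bits, and observes rewards of fixed precision. For every class of reward models and all data distributions, the best such evaluator is as robust as a comparison of sample means on $\Theta(\min\{n,k2^b\})$ samples, and no more. The lower bound holds even if the evaluator chooses its samples adaptively and inspects or hashes the weights. It follows from a simulation theorem: whatever a reward model can be made to show on its own training set, it can be made to show to the evaluator. For Lipschitz networks of any width and depth on $d$-dimensional Gaussian data, the critical perturbation norm of the first layer is $\Theta(\sqrt{\min\{n,k2^b\}/d})$. We also treat real-valued rewards, where the sample size is squared and the square is necessary.

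## 1 Introduction

A bandit algorithm saves work by abandoning poor candidates early. In offline evaluation, the candidates are generative models, their outputs are stored in a log, and a downloaded reward model scores each output that the bandit requests. The verdict on a candidate may then rest on a few samples, all known to whoever supplied the reward model.

Hosseini et al. (2026) introduced the corresponding threat. Their adversary knows the log, cannot alter it, and perturbs the reward model before the run. For linear rewards and product distributions with $d\ge KT$, they state that norm $\widetilde O(\sqrt{T^3/(Kd)})$ suffices to steer UCB for $T$ rounds on $K$ arms. They handle wide networks by linearization, and they observe experimentally that shuffling the log weakens the attack.

This leaves open whether the weakness belongs to a few algorithms or to sample-efficient evaluation itself. A defender could use robust statistics, test the rewards for anomalies, or let earlier rewards decide which entry to read next. It could also choose entries by hashing the weights, so that fitting one set of samples sends the evaluator to another. We show that, against an adversary with unlimited computation, all of this gains at most a constant factor at fixed reward precision. Our contributions are as follows.

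**A simulation theorem.** Every rule for fitting a reward model to $m$ samples yields an attack on every evaluator with $\min\{n,k2^b\}\ll m$. The whole attacked run is close in total variation to an honest run on the rule's training distribution (Theorem 3.1).

**The optimal defense.** A single quantity, the overfitting margin, determines when evaluation can be protected. On one side of the threshold every accurate evaluator is hijacked. On the other, averaging one secretly chosen block of the log is safe (Theorem 3.2).

**Neural reward models.** We obtain the critical perturbation norm without linearization. In particular, norm $O(\sqrt{\log T/d})$ suppresses the optimal arm of every logarithmic-regret algorithm that reads the log in order. This holds for all horizons $T=e^{o(d)}$ and needs no independence between coordinates (Theorem 4.1).

Related work is in Appendix A, and all proofs are in Appendix B.

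## 2 Problem Definition and Notation

Let $[K]=\{1,\dots,K\}$. Arm $i\in[K]$ has a distribution $P_i$ on a sample space $\mathcal X$. The log $\mathcal D$ consists of independent entries $X^{(i)}_j\sim P_i$ for $j\in[n]$. Weights $\theta$ define a reward model $r_\theta:\mathcal X\to[0,1]$, with means $\nu_i(\theta)=\mathbb E_{P_i}[r_\theta]$.

The adversary can publish any weights in a set $\Theta$, for example a small ball around the honest weights. Arm $i^*$ is optimal under the honest weights. All spaces are standard Borel and $r$ is jointly measurable, so the suprema and selections below are universally measurable.

An *evaluator* receives $\theta$, any amount of public randomness, and a uniform secret seed of $b\in\{0,1,\dots,\infty\}$ bits. In each round it pulls an arm by choosing any unread entry of that arm's log. Its choices may depend arbitrarily on everything it has received. We consider two kinds:

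1. **$L$-level evaluator:** all rewards lie in a fixed set $\mathcal Y$ of size $L\ge2$, and a pull reveals the reward. Examples are pass/fail verdicts, ratings and rounded scores.
2. **Unrestricted evaluator:** rewards are arbitrary, and a pull also reveals the sample.

The *transcript* lists $\theta$, all the randomness, the entries read and the observations. In a *clean instance* $(\theta,P')$, the weights $\theta\in\Theta$ are fixed first, and the log is then drawn from arbitrary distributions $P'_1,\dots,P'_K$. We write $\mathbb P_{\theta,P'}$ for the law of the resulting transcript.

An evaluator is *$(\gamma,\alpha)$-accurate* if, on every clean instance, with probability at least $1-\alpha$ it recommends an arm whose mean is within $\gamma$ of the best. Requiring this on every clean instance expresses that the evaluator knows neither the data distributions nor which weights are honest.

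**Our Problem:** An *attack* is a randomized map from the log and the public randomness to $\Theta$. It may depend on the $P_i$ and on the evaluator's code, but not on the secret seed. For which $\Theta$ and $P_1,\dots,P_K$ can an accurate evaluator find $i^*$ under every attack?

## 3 Method

Fix a nonempty set $J\subseteq[K]$ of attacked arms. Let $U=(U^{(i)}_j)_{i\in J,\,j\in[m]}$ be independent training samples with $U^{(i)}_j\sim P_i$. A *fitting rule of size $m$* is a map $\hat\theta(U)\in\Theta$ that is invariant under reordering the samples of each arm. Its *fitted instance* is $(\hat\theta,\hat P)$. Here $\hat P_i$ is the empirical distribution of $U^{(i)}$ for $i\in J$, and $\hat P_i=P_i$ otherwise.

**Planted Attack.** The adversary would like to fit the entries that will be read. This is circular, since those entries depend on the weights. For a deterministic evaluator, imagine generating the weights before the log:

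1. Draw $U$ and compute $\hat\theta(U)$.
2. Run the evaluator on $\hat\theta$. At its $j$-th pull of arm $i\in J$, write $U^{(i)}_j$ into the requested entry.
3. Use fresh samples for all other entries.

Call the result the *planted log*. The real adversary cannot write to the log. Instead, it draws $\theta$ from the conditional law of $\hat\theta$ given that the planted log equals the real one. If there is a secret seed, it applies this construction to the procedure that tries every seed.

**Secret Block Defense.** Let $B$ be the largest power of two with $B\le\min\{2^b,n/k\}$. Split the first $Bk$ positions into $B$ blocks of length $k$. Use the seed to choose one block, read it for every arm, and recommend the arm with the highest average.

### 3.1 Simulation

Throughout, let
$$\kappa=\min\{n,\;k2^b\}.$$

**Theorem 3.1 (Simulation).** *Take any fitting rule of size $m$, and any evaluator that pulls each arm of $J$ at most $k$ times. There is an attack under which the law of the transcript is within total variation distance $\eta$ of the mixture $\mathbb E_U[\mathbb P_{\hat\theta,\hat P}]$, where*
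$$
\eta=\begin{cases}6L\sqrt{|J|\kappa/m}&\text{for an $L$-level evaluator,}\\[2pt]
2|J|\kappa\sqrt{\log(e|J|n)/m}&\text{for an unrestricted evaluator.}\end{cases}
$$
*If the evaluator reads each arm's log in stored order, one may set $b=0$ in $\kappa$, however much secret randomness it uses.*

The main difficulty is to show that the planted log looks honest, although the planted locations depend on the whole training set. We bound the second moment of its density, which is a sum over pairs of runs. Two runs that overlap in $s$ entries share $s$ training samples. Thus the joint law of their weights depends on $s$, while $s$ depends on the weights.

We break this loop by revealing a random number $t$ of further training samples. The number of shared samples, $t+s$, is then nearly uniform whatever $s$ is. For each fixed value of $t+s$, the sum over pairs of runs is nearly a sum of probabilities of disjoint events.

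### 3.2 Theoretical Guarantees: Attack and Defense Thresholds

Define the *overfitting margin*
$$
G(m)=\max_{i\ne i^*}\ \mathbb E\sup_{\theta\in\Theta}\frac1m\sum_{j=1}^m\Big[r_\theta(U^{(i)}_j)-r_\theta(U^{(i^*)}_j)\Big].
$$
It is the lead that the adversary can give a wrong arm when sample means are compared on $m$ known samples. It is nonincreasing in $m$.

Fix $\gamma,\alpha\in(0,1)$ and an integer $k$ with $4\gamma^{-2}\log(eK/\alpha)\le k\le n$. Set
$$
m^-=\Big\lceil\frac{\alpha\kappa}{2K}\Big\rceil,\qquad
m^+=\begin{cases}\lceil72L^2\kappa/\alpha^2\rceil&\text{($L$-level),}\\ \lceil16\kappa^2\log(2en)/\alpha^2\rceil&\text{(unrestricted).}\end{cases}
$$

**Theorem 3.2 (Hijacking Is Overfitting).**

1. *Suppose $G(m^+)\ge2\gamma$. For every $(\gamma,\alpha)$-accurate evaluator with at most $k$ pulls per arm, some attack makes it recommend $i^*$ with probability at most $3\alpha$.*
2. *The Secret Block Defense is $(\gamma,\alpha)$-accurate. If $G(m^-)\le-\gamma$, it recommends $i^*$ with probability at least $1-2\alpha$ under every attack.*

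For $L$-level evaluators with $K,L,\alpha$ fixed, both $m^-$ and $m^+$ are of order $\kappa$. The two parts therefore match for each individual $\Theta$ and $P$, up to a constant factor in sample size and $3\gamma$ in margin. The defense needs no knowledge of $\Theta$.

A regret-minimizing algorithm pulls its favorite arm many times, so we attack only $i^*$. The relevant margin is
$$
G_*(m)=\mathbb E\sup_{\theta\in\Theta}\Big[\max_{i\ne i^*}\nu_i(\theta)-\frac1m\sum_{j=1}^m r_\theta(U^{(i^*)}_j)\Big].
$$

**Theorem 3.3 (Regret Minimization).** *Let the horizon be $T\le n$.*

1. *Suppose that, on every clean instance, an evaluator pulls each arm with gap above $\gamma$ at most $\alpha k$ times in expectation. If $G_*(m^+)\ge2\gamma$, some attack makes it pull $i^*$ fewer than $k$ times with probability at least $1-3\alpha$.*
2. *Run UCB after a secret uniform shuffle of each arm's log. If $G(n)\le-2\gamma$, then the following holds with probability at least $1-Ke^{-n\gamma^2/2}$ over the log. For every $\theta\in\Theta$, each $i\ne i^*$ is pulled at most $8\gamma^{-2}\log T+5$ times in expectation over the shuffle.*

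## 4 Applications

We apply these results to three questions. **(Q1)** How large must a perturbation of a neural reward model be? **(Q2)** How much does shuffling help? **(Q3)** Is the dependence on reward precision necessary?

### 4.1 Impact of Dimensionality on Neural Reward Models

Let $r_W(x)$ be $f(Wx)$, rounded with error at most $\gamma/4$. Rounding is optional for unrestricted evaluators. The matrix $W\in\mathbb R^{h\times d}$ is the first layer, and the $1$-Lipschitz map $f:\mathbb R^h\to[0,1]$ comprises all later layers. Take $\Theta=\{W:\|W-W_0\|_F\le\epsilon\}$, and write $f_i(v)=\mathbb E_{P_i}f(W_0X+v)$.

We let $d\to\infty$ with $K,L,\gamma,\alpha$ and a constant $M$ fixed. Everything else may vary with $d$, subject to two assumptions.

- **Data.** Each $P_i$ has identity covariance and a mean $\mu_i$ with $\|\mu_i\|\le1$. For $X\sim P_{i^*}$, we have $\beta_d:=\mathbb E\big|\|X-\mu_{i^*}\|^2/d-1\big|\to0$.
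- **Model.** The optimal arm leads, and some bounded shift of the preactivations would demote it. That is, for some $v$ with $\|v\|\le M$,
$$f_{i^*}(v)+3\gamma\le\max_{i\ne i^*}f_i(0)\le f_{i^*}(0)-3\gamma .$$

The linear instance of Hosseini et al. (2026), with Gaussian data and a logistic output, satisfies both with $h=1$, $v=-2$ and a small constant $\gamma$.

**Theorem 4.1 (Critical Perturbation Norm).** *There are constants $c,C>0$, depending only on $K,L,\gamma,\alpha,M$, such that the following holds for large $d$ whenever $\kappa=o(d)$.*

1. *If $\epsilon\ge C\sqrt{\kappa/d}$, the attacks of Theorems 3.2 and 3.3 exist against $L$-level evaluators. For unrestricted evaluators, the same holds with $\kappa$ replaced by $\kappa^2\log(2en)$, provided this is $o(d)$.*
2. *If the $P_i$ are Gaussian and $\epsilon\le c\sqrt{\kappa/d}$, then $G(n)\le G(m^-)\le-2\gamma$. Hence the defenses of Theorems 3.2 and 3.3 succeed.*

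For a logarithmic-regret algorithm that reads the log in order, we may take $\kappa=k=O(\log T)$. Norm $O(\sqrt{\log T/d})$ then confines the optimal arm to $O(\log T)$ pulls, provided $\log T=o(d)$. Here the attack is an explicit rank-one update. Hosseini et al. (2026) need $d\ge KT$ and a norm polynomial in $T$, although their guarantee concerns the stronger goal of prescribing every pull of UCB.

### 4.2 Effect of Shuffling

For Gaussian data and fixed precision, the best tolerable norm is thus of order $\sqrt{\min\{n,k2^b\}/d}$. A shuffle seeded publicly, or by a hash of the weights, stays at order $\sqrt{k/d}$. A secret shuffle reaches the optimal order $\sqrt{n/d}$, and about $\log_2(n/k)$ secret bits already attain it. When $n=o(d)$, no accurate evaluator withstands perturbations of constant norm.

### 4.3 Effect of Reward Precision

**Proposition 4.2.** *Fix $\gamma\le0.4$ and $\alpha<1/4$. For every multiple $N$ of $3$, there is a two-armed instance with $L=4N$ levels such that $G(m)\ge2\gamma$ for all $m\le N/3$. Yet a $(\gamma,\alpha)$-accurate evaluator with $b=0$ and $k=O(\sqrt N)$ finds $i^*$ with probability at least $1-\alpha$ under every attack.*

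Hence $m^+$ must be at least of order $\sqrt L\,\kappa$ for $L$-level evaluators, and at least of order $\kappa^2$ for unrestricted ones.

## 5 Conclusion

At fixed reward precision, offline evaluation can be protected essentially when the adversary cannot overfit $\min\{n,k2^b\}$ samples, and only then. Adaptivity, anomaly tests and access to the weights change this number by at most a constant factor.

Three questions remain. The correct dependence on precision lies between $\sqrt L$ and $L^2$. Our attack need not be efficient against evaluators that choose entries adaptively, so hashing may still give computational protection. Finally, our model charges for every sample inspected, and it does not cover evaluators that examine the whole raw log for free.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
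- G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- R. Canetti, G. Even and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters*, 1995.
- E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.
- P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 1980.
- B. Evans and J. Tanner. Theory of minimal weight perturbations in deep networks and its applications for low-rank activated backdoor attacks. arXiv:2601.16880, 2026.
- A. Godinot, E. Le Merrer, G. Trédan, C. Penzo and F. Taïani. Under manipulations, are some AI models harder to audit? arXiv:2402.09043, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
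- S. M. H. Hosseini, A. Najafi and M. Soleymani Baghshah. Efficient adversarial attacks on high-dimensional offline bandits. arXiv:2602.01658, 2026.
- K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.
- K.-S. Jun, L. Li, Y. Ma and X. Zhu. Adversarial attacks on stochastic bandits. *NeurIPS*, 2018.
- F. Liu and N. Shroff. Data poisoning attacks on stochastic bandits. *ICML*, 2019.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- I. Tyukin, D. Higham, A. Bastounis, E. Woldegeorgis and A. Gorban. The feasibility and inevitability of stealth attacks. arXiv:2106.13997, 2021.
- G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.
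- S. Zuo. Near optimal adversarial attack on stochastic bandits and defenses with smoothed responses. *AISTATS*, 2024.

## A Related Work

Reward-poisoning attacks alter individual rewards (Jun et al., 2018; Liu and Shroff, 2019; Zuo, 2024). The idea of imitating a clean instance in which the best arm looks poor comes from the oracle attack of Jun et al. In the model of Hosseini et al. (2026), which is the closest work, all rewards must come from one function in a prescribed class. Such a class may be unable to realize most reward sequences, so the adversary cannot simply choose the answers and then interpolate them.

For the class of all functions that obstacle disappears. Counting the $k2^b$ entries reachable by some seed is then the sampler lower bound of Canetti et al. (1995), and we reuse their reduction. Godinot et al. (2024) study models that are swapped after an audit. They prove that active auditing does not help for classes that fit every labeling, and they link manipulability to Rademacher complexity empirically. Cohen et al. (2026) bound the value of private random bits in adaptive data analysis, for worst-case distributions and arbitrary queries. Our lower bound applies to each given class and distribution.

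Blanc and Valiant (2024) show that secret subsampling neutralizes an adversary's knowledge of the sample, at polynomial cost. Our defense follows the same principle, and Proposition 4.2 resembles their support-size example. Small weight edits that exploit high dimension are studied by Tyukin et al. (2021) and Evans and Tanner (2026).

Our proofs use planting (Achlioptas and Coja-Oghlan, 2008) and the comparison of sampling with and without replacement (Diaconis and Freedman, 1980). Revealing a random number of variables is the pinning idea of Montanari (2008) and Raghavendra and Tan (2012). They use it to reduce correlations, whereas we use it to average out the overlap in a second moment.

## B Proofs

### B.1 Three lemmas

**Lemma B.1.** *An urn holds $N$ balls in at most $c$ colors, with color frequencies $q$. The probability that $s<N$ draws without replacement give the colors $y_1,\dots,y_s$ is at most $(1-s/N)^{-(c-1)}\prod_jq(y_j)$.*

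*Proof.* Assume the probability is positive. Let color $y$ occur $N_y$ times in the urn and $s_y$ times in the sequence. The ratio of the probability to $\prod_jq(y_j)$ is
$$\frac{\prod_y\prod_{l=0}^{s_y-1}(1-l/N_y)}{\prod_{j=0}^{s-1}(1-j/N)}.$$
Sort the $s$ numbers $l/N_y$ as $x_0\le\dots\le x_{s-1}$. At most $xN+c$ of them are at most $x$, so $x_j\ge(j-c+1)/N$. The numerator is therefore at most $\prod_{j=0}^{s-c}(1-j/N)$. After cancellation, at most $c-1$ factors remain in the denominator, each at least $1-s/N$. ∎

For laws $p,\sigma$ on $\mathcal Y$, let
$$\Delta(p,\sigma)=\sum_y\frac{(p(y)-\sigma(y))^2}{p(y)+\sigma(y)},\qquad\text{with }0/0=0 .$$

**Lemma B.2.** *Split $m$ balls in at most $L$ colors uniformly at random into parts of sizes $u$ and $m-u$, where $m/3\le u\le2m/3$. Let $\sigma$ and $p$ be the color frequencies of the two parts. If $54\kappa<m$, then*
$$\mathbb E\,e^{4\kappa\Delta(p,\sigma)}\le(1-54\kappa/m)^{-L/2}.$$

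*Proof.* Put $\rho=u/m$. For each color present, let $N_y$ be its total count, $M_y$ its count in the first part, and $\zeta_y=(M_y-\rho N_y)/\sqrt{N_y}$. Then
$$\sigma(y)-p(y)=\frac{M_y-\rho N_y}{m\rho(1-\rho)},\qquad \sigma(y)+p(y)\ge\frac{3N_y}{2m}.$$
Since $\rho(1-\rho)\ge2/9$, we get $\Delta(p,\sigma)\le27\|\zeta\|^2/(2m)$.

Let $I_j$ indicate that ball $j$ is in the first part. For any vector $g$, we have $\langle g,\zeta\rangle=\sum_jc_j(I_j-\rho)$ with $\sum_jc_j^2=\|g\|^2$. The $I_j$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, over any set of indices on which $c_j$ has one sign,
$$\mathbb E\prod_j e^{2c_j(I_j-\rho)}\le\prod_j\mathbb E\,e^{2c_j(I_j-\rho)}\le\prod_je^{c_j^2/2},$$
where the last step is Hoeffding's lemma. Separating the two signs by Cauchy–Schwarz gives $\mathbb E\,e^{\langle g,\zeta\rangle}\le e^{\|g\|^2/4}$. For a standard Gaussian vector $g$ and $\lambda\in(0,1)$, it follows that
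$$\mathbb E\,e^{\lambda\|\zeta\|^2}=\mathbb E\,e^{\sqrt{2\lambda}\langle g,\zeta\rangle}\le\mathbb E\,e^{\lambda\|g\|^2/2}\le(1-\lambda)^{-L/2}.$$
Take $\lambda=54\kappa/m$. ∎

A *pattern* $\pi=(S,y)$ consists of a set $S\subseteq J\times[n]$ with $\kappa$ entries per arm, together with rewards $y\in\mathcal Y^S$. Consider deterministic decision trees that branch on rewards and always read exactly $\kappa$ distinct entries per arm. Distinct leaves have distinct patterns, so we identify a tree $\mathcal T$ with its set of patterns.

For $i\in J$, let $\tau_i$ be a law on $\mathcal Y^2$ with marginals $\sigma_i,\sigma_i'$, and let $p_i,p'_i$ be laws on $\mathcal Y$. Writing $i(\ell)$ for the arm of entry $\ell$, define
$$
w(\pi,\pi')=\prod_{\ell\in S\cap S'}\tau_{i(\ell)}(y_\ell,y'_\ell)\prod_{\ell\in S\setminus S'}p_{i(\ell)}(y_\ell)\prod_{\ell\in S'\setminus S}p'_{i(\ell)}(y'_\ell).
$$

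**Lemma B.3.** *For any two such trees,*
$$\sum_{\pi\in\mathcal T,\ \pi'\in\mathcal T'}w(\pi,\pi')\le\exp\Big(2\kappa\sum_{i\in J}\big[\Delta(p_i,\sigma_i)+\Delta(p'_i,\sigma'_i)\big]\Big).$$

*Proof.* Let $\Sigma(a,a')$ denote the sum with $p_i,p_i'$ replaced by nonnegative vectors $a_i,a_i'$. We claim that if $a_i'\ge\sigma_i'$ for all $i$, then
$$\Sigma(a,a')\le\prod_{i\in J}\big(\max\{1,\|a_i\|_1\}\,\|a'_i\|_1\big)^\kappa.\tag{1}$$
Bound $\tau_i(y,y')$ by $\tau_i(y\mid y')\,a'_i(y')$, and fix $\pi'$. At a node of $\mathcal T$ that reads an entry $\ell$ of arm $i$, the outgoing weights are $\tau_i(\cdot\mid y'_\ell)$ if $\ell\in S'$, and $a_i$ otherwise. After division by $\max\{1,\|a_i\|_1\}$, they sum to at most one. Every leaf has $\kappa$ factors from each arm, so the sum over $\pi$ is at most $\prod_i\max\{1,\|a_i\|_1\}^\kappa$. The remaining factor $\prod_{\ell\in S'}a'_{i(\ell)}(y'_\ell)$ sums over $\pi'$ to $\prod_i\|a_i'\|_1^\kappa$. This proves (1). The symmetric bound holds when $a_i\ge\sigma_i$.

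Drop the index $i$ and define, coordinatewise,
$$a=\sigma+\frac{(p-\sigma)^2}{p+\sigma},\qquad\tilde a=\frac{p^2}{a}=2p-a+\frac{(p-a)^2}{a}.$$
Then $a\ge\sigma$, $p=\sqrt{a\tilde a}$ and $\|a\|_1=1+\Delta(p,\sigma)$. Since $p-a=2\sigma(p-\sigma)/(p+\sigma)$, we have
$$\frac{(p-a)^2}{a}\le\frac{4(p-\sigma)^2}{p+\sigma},\qquad\text{and hence}\qquad\|\tilde a\|_1\le1+3\Delta(p,\sigma).$$
Define $a'$ and $\tilde a'$ likewise. Cauchy–Schwarz gives $\Sigma(p,p')\le\Sigma(\tilde a,a')^{1/2}\,\Sigma(a,\tilde a')^{1/2}$. Now apply (1), its symmetric form, and $1+x\le e^x$. ∎

### B.2 Proof of Theorem 3.1

We may assume $\eta<1$.

**Step 1: Removing the seed.** We build a deterministic *master* procedure that reads exactly $\kappa$ distinct entries of each arm in $J$, including all those that the evaluator reads under any seed.

- If $k2^b\le n$, it runs every seed, reuses earlier answers, and pads with extra reads.
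- If $k2^b>n$, it reads everything.
- If the evaluator uses the stored order, it can instead read the first $\min\{n,k\}$ entries.

Let $\xi$ consist of the public randomness and the logs of the arms outside $J$. The transcript is a function of $\theta$, $\xi$, the master's observations and the independent seed. So it suffices to simulate $\theta$ and the master's observations given $\xi$. Fix $\xi$, and let $\widetilde{\mathcal D}$ be the master's planted log on the arms in $J$. Let $\eta_1$ be the total variation distance from its law to that of an honest log.

The attack uses the conditional law of $\hat\theta$ given $\widetilde{\mathcal D}$. Thus $(\mathcal D,\theta)$ is within $\eta_1$ of $(\widetilde{\mathcal D},\hat\theta)$ in law. On the latter pair, the master reads exactly $U^{(i)}_1,\dots,U^{(i)}_\kappa$ from arm $i$.

Condition on the unordered training sets. Then $\hat\theta$ is fixed, and these reads are draws without replacement. Under $\mathbb P_{\hat\theta,\hat P}$, they are draws with replacement. Let $\eta_2$ bound the distance between the resulting observations. For $L$ levels, Lemma B.1 gives distance at most $1-(1-\kappa/m)^{L-1}$ per arm, so we may take $\eta_2=|J|L\kappa/m$. In general, the probability of a repeated draw gives $\eta_2=|J|\kappa^2/(2m)$. It remains to show that $\eta_1+\eta_2\le\eta$.

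**Step 2: The planted density for $L$ levels.** Put $x=\kappa/m$ and $z=|J|L^2x$. Since $\eta=6\sqrt z<1$, we have $z<1/36$ and $x<1/144$. Let $I$ be the set of integers in $[m/3,2m/3]$, and let $I_0=\{t\in I:t+\kappa\in I\}$. Then $|I_0|=|I|-\kappa\ge m/4$, so $|I|/|I_0|\le1+4x$.

For $t\in I_0^J$, let $V$ list the last $t_i$ training samples of each arm $i$. None of these is planted. Let $\mathcal T_\theta$ be the master's tree on weights $\theta$. With respect to independent honest samples, $(\widetilde{\mathcal D},V)$ has density
$$
\Phi_t(X,V)=\sum_{\pi=(S,y)}\mathbb P_F\Big(\pi\in\mathcal T_\theta,\ \ r_\theta(X_\ell)=y_\ell\ \ \forall\ell\in S\Big),\qquad\theta=\hat\theta(X_S,V,F),\tag{2}
$$
where $F$ consists of $m-\kappa-t_i$ fresh samples from each arm $i$.

To verify (2), split the planted experiment according to the final pattern and the order in which its entries were read. On each such event, $X_S$ lists the first $\kappa$ training samples of each arm in a specified order, and the other entries are fresh. By symmetry, $\hat\theta$ does not depend on that order. Summing over orders and patterns gives (2).

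**Step 3: The second moment.** Expand $\mathbb E\Phi_t^2$ as a sum over pairs $(\pi,\pi')$. Each term is the probability that the event in (2) holds for both $(\pi,\theta)$ and $(\pi',\theta')$, where
$$\theta=\hat\theta(X_S,V,F),\qquad\theta'=\hat\theta(X_{S'},V,F'),$$
and $X,V,F,F'$ are independent honest samples.

Let $s_i$ count the entries of arm $i$ in $S\cap S'$, and put $u=t+s\in I^J$. The training samples of arm $i$ form three independent pools:

- a shared pool of size $u_i$, from $X_{S\cap S'}$ and $V$;
- a private pool of size $m-u_i$, from $X_{S\setminus S'}$ and $F$;
- a second private pool of size $m-u_i$, from $X_{S'\setminus S}$ and $F'$.

Condition on the unordered pools, which determine $\theta$ and $\theta'$. Let $\tau_i$ be the empirical law of $(r_\theta,r_{\theta'})$ on the shared pool. Let $p_i$ and $p_i'$ be the empirical laws of $r_\theta$ and $r_{\theta'}$ on their respective private pools.

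The entries in $S\cap S'$, $S\setminus S'$ and $S'\setminus S$ are now drawn without replacement from their pools, independently across pools. Each pool has size at least $m/3$ and supplies at most $\kappa$ draws. By Lemma B.1, with $L^2$, $L$ and $L$ colors, the term for $(\pi,\pi')$ is at most
$$
A^{|J|}\ \mathbb E_u\big[\mathbf 1\{\pi\in\mathcal T_\theta,\ \pi'\in\mathcal T_{\theta'}\}\,w(\pi,\pi')\big],\qquad A=(1-3x)^{-(L^2+2L-3)}.
$$
Here $\mathbb E_u$ averages over the unordered pools. Their law depends on $(t,\pi,\pi')$ only through $u$.

**Step 4: Averaging over $t$.** For each fixed $(\pi,\pi')$, the map $t\mapsto t+s$ is an injection from $I_0^J$ into $I^J$. All terms are nonnegative, so
$$
\sum_{t\in I_0^J}\mathbb E\Phi_t^2\le A^{|J|}\sum_{u\in I^J}\mathbb E_u\sum_{\pi\in\mathcal T_\theta,\ \pi'\in\mathcal T_{\theta'}}w(\pi,\pi').
$$
By Lemma B.3, Cauchy–Schwarz and the symmetry between the two copies, each expectation on the right is at most $\mathbb E_u\exp(4\kappa\sum_i\Delta(p_i,\sigma_i))$.

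Now condition only on the unordered training sets of $\theta$. This fixes $\theta$. The splits of these sets into shared and private pools are uniform and independent across arms. Lemma B.2 therefore bounds the last expectation by $(1-54x)^{-L|J|/2}$. Hence some $t$ satisfies
$$
\mathbb E\Phi_t^2\le\Big[(1+4x)\,A\,(1-54x)^{-L/2}\Big]^{|J|}\le e^{|J|x(4L^2+62L)}\le e^{35z}.
$$
We used $-\log(1-3x)\le4x$, $-\log(1-54x)\le108x$ and $L\ge2$.

Since $35z<1$, we have $e^{35z}-1\le64z$. Discarding $V$ cannot increase total variation, so
$$\eta_1\le\tfrac12\big(\mathbb E\Phi_t^2-1\big)^{1/2}\le4\sqrt z .$$
Also $\eta_2\le z\le\sqrt z$. This proves the $L$-level bound.

**Step 5: Unrestricted evaluators.** Put $N=|J|\kappa$ and $\Lambda=\log(e|J|n)$. Since $\eta<1$, we have $m>4N^2$. Let $\ell_1,\dots,\ell_N$ be the entries read in the planted experiment, and let $Y_1,\dots,Y_N$ be the samples written there.

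Consider a reference process that draws $\ell_j$ from the same conditional law given $(\ell_{<j},Y_{<j})$, but draws $Y_j$ afresh from the corresponding arm. Once its unread entries are filled, it produces an exactly honest log. We bound the relative entropy from the planted process to this one by the chain rule.

Fix a possible value $a$ of $\ell_{\le j}$. It specifies which coordinates of $U$ supply $Y_{<j}$. Let $h_a(y)$ be the probability that $\ell_{\le j}=a$, given that those coordinates equal $y$. Given $\ell_{\le j}=a$ and $Y_{<j}=y$, the remaining coordinates have their product law conditioned on an event of probability $h_a(y)$. Their relative entropy from the product law is thus $\log(1/h_a(y))$.

This event depends on the remaining coordinates only through $\hat\theta$. So those belonging to the arm of $\ell_j$ are exchangeable, and there are at least $m-\kappa$ of them. Relative entropy from a product law is superadditive. Hence the conditional law of $Y_j$ has relative entropy at most $\log(1/h_a(y))/(m-\kappa)$ from $P_{i(\ell_j)}$.

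The expectation of $1/h_{\ell_{\le j}}(Y_{<j})$ is at most the number of values of $a$, which is at most $(|J|n)^j$. By Jensen's inequality, the total relative entropy is at most
$$\sum_{j=1}^N\frac{j\Lambda}{m-\kappa}\le\frac{2N^2\Lambda}{m}.$$
Pinsker's inequality gives $\eta_1\le N\sqrt{\Lambda/m}$. Finally, $\eta_2\le N^2/m\le N\sqrt{\Lambda/m}$. ∎

### B.3 Proof of Theorem 3.2

An average of $m+1$ terms is the mean of its leave-one-out averages, so convexity of the supremum shows that $G$ is nonincreasing.

Let $\Gamma_{i,m}$ be the supremum inside the definition of $G(m)$. Changing one pair $(U^{(i)}_j,U^{(i^*)}_j)$ changes it by at most $2/m$. By McDiarmid's inequality,
$$\mathbb P\big(\pm(\Gamma_{i,m}-\mathbb E\Gamma_{i,m})\ge\gamma\big)\le e^{-m\gamma^2/2}.\tag{3}$$

**Part 1.** Take $m=m^+\ge k$, an arm $i$ attaining $G(m)$, and $J=\{i,i^*\}$. By (3), $\Gamma_{i,m}>\gamma$ with probability at least $1-\alpha$. On that event, let $\hat\theta$ be weights under which the training mean of $i$ exceeds that of $i^*$ by more than $\gamma$. Otherwise use the honest weights. Making this choice from the sorted samples gives a fitting rule.

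On that event, accuracy implies that the evaluator recommends $i^*$ with probability at most $\alpha$ under $\mathbb P_{\hat\theta,\hat P}$. Theorem 3.1 applies with $\eta\le\alpha$. The three errors sum to $3\alpha$.

**Part 2.** On a clean instance, Hoeffding's inequality bounds the probability of recommending an arm with gap above $\gamma$ by $Ke^{-k\gamma^2}\le\alpha$.

For robustness, let $s=\lceil\alpha B/K\rceil$. Since $Bk\ge\kappa/2$, we have $sk\ge m^-$, and so $G(sk)\le-\gamma$. Suppose some $\theta$ makes an arm $i\ne i^*$ tie or beat $i^*$ on $s$ blocks. Then $\Gamma_{i,sk}\ge0$ on the union of those blocks. By (3) and a union bound, the probability of this is at most
$$K\binom Bse^{-sk\gamma^2/2}\le K(eK/\alpha)^{s}(eK/\alpha)^{-2s}\le\alpha .$$
Otherwise, for every $\theta$, at most $K(s-1)<\alpha B$ blocks give a wrong recommendation. The chosen block is independent of $(\mathcal D,\theta)$, so the total failure probability is at most $2\alpha$. ∎

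### B.4 Proof of Theorem 3.3

**Part 1.** Stop the evaluator at its $k$-th pull of $i^*$, and take $J=\{i^*\}$ and $m=m^+$. By McDiarmid's inequality, the supremum in $G_*(m)$ exceeds $\gamma$ with probability at least $1-\alpha$. As before, this gives a fitting rule under which, with that probability, $i^*$ has gap above $\gamma$ in the fitted instance. On such an instance, Markov's inequality bounds the probability of a $k$-th pull by $\alpha$. Theorem 3.1 adds an error $\eta\le\alpha$.

**Part 2.** By (3), with probability at least $1-Ke^{-n\gamma^2/2}$, arm $i^*$ leads every other arm by at least $\gamma$ in mean over the whole log, for all $\theta$. Fix such a log and any $\theta$. The shuffled rewards are then draws without replacement.

The proof of Theorem 1 of Auer et al. (2002) bounds the expected pulls of an arm with gap at least $\gamma$ by $8\gamma^{-2}\log T+1+\pi^2/3$. Its only probabilistic input is Hoeffding's inequality for a fixed number of rewards from one arm. That inequality also holds without replacement (Hoeffding, 1963, Section 6). ∎

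### B.5 Proof of Theorem 4.1

**Part 1.** Let $m=m^+=o(d)$. For training samples $U_j\sim P_{i^*}$, put
$$Z_j=U_j-\mu_{i^*},\qquad a=\frac1d\sum_{j=1}^mZ_j .$$
Identity covariance gives $\mathbb E\|a\|^2=m/d$ and $\mathbb E\langle a,\mu_{i^*}\rangle^2\le m/d^2$. It also gives $\mathbb E\big(\sum_{l\ne j}\langle Z_l,Z_j\rangle\big)^2=(m-1)d$. Therefore
$$\mathbb E|\langle a,Z_j\rangle-1|\le\beta_d+\sqrt{m/d}\to0,\qquad\mathbb E|\langle a,U_j\rangle-1|\to0 .$$
Since $\|a\|^2=d^{-1}\sum_j\langle a,Z_j\rangle$, the event $\|a\|\le2\sqrt{m/d}$ has probability $1-o(1)$. On it, set $\hat W=W_0+va^\top$. Otherwise set $\hat W=W_0$. For a large enough $C$, we have $\epsilon\ge2M\sqrt{m/d}$, so $\hat W\in\Theta$.

Because $f$ is bounded and Lipschitz, $\mathbb Ef(\hat WU_j)=f_{i^*}(v)+o(1)$. For an independent $X\sim P_i$, we have $\mathbb E\langle a,X\rangle^2\le2m/d$, so $\mathbb Ef(\hat WX)=f_i(0)+o(1)$. Choose $i\ne i^*$ maximizing $f_i(0)$. Allowing $\gamma/2$ for rounding, both $G(m)$ and $G_*(m)$ are at least $5\gamma/2-o(1)$. This exceeds $2\gamma$ for large $d$.

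**Part 2.** Let $\mathbf U$ be the $d\times m$ matrix of one arm's training samples. For every $W\in\Theta$,
$$\frac1m\sum_j|f(WU_j)-f(W_0U_j)|\le\frac{\|(W-W_0)\mathbf U\|_F}{\sqrt m}\le\frac{\epsilon\|\mathbf U\|_{\rm op}}{\sqrt m}.$$
A standard Gaussian $d\times m$ matrix has expected operator norm at most $\sqrt d+\sqrt m$. The mean adds at most $\sqrt m$. Thus
$$G(m)\le-\tfrac52\gamma+2\epsilon\big(2+\sqrt{d/m}\big).$$
At $m=m^-$, with $\kappa\le d$, the last term is at most $2c(2+\sqrt{2K/\alpha})$. This is at most $\gamma/2$ for small $c$. Finally, $m^-\le n$ gives $G(n)\le G(m^-)$. ∎

### B.6 Proof of Proposition 4.2

Let $\mathcal X=\{1,2\}\times[N]$, and let $P_i$ be uniform on $\{i\}\times[N]$. Let $\Theta$ consist of all maps $\theta:\mathcal X\to\{0,1\}$ with mean $2/3$ under $P_1$ and mean $1/3$ under $P_2$. Fix an injection $\iota:\mathcal X\to[0,1]$, and put $r_\theta=0.9\,\theta+0.1\,\iota$.

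There are $4N$ levels, and each reward identifies its sample. Arm $1$ is optimal for every $\theta$. If $m\le N/3$, some $\theta$ equals $0$ on all training samples of arm $1$ and equals $1$ on all those of arm $2$. Hence $G(m)\ge0.8\ge2\gamma$.

For a known law on $2N$ points, $O_{\gamma,\alpha}(\sqrt N)$ samples distinguish that law from every law at total variation distance above $\gamma/2$, with error at most $\alpha/2$ (Valiant and Valiant, 2017). The evaluator runs this test for $P_1$ and for $P_2$ on the first $k$ entries of the respective arms. If both accept, it recommends arm $1$. Otherwise it recommends the arm with the higher sample mean. Take $k=O(\sqrt N)$ large enough that, on any clean instance, this last arm is within $\gamma$ of the best with probability at least $1-\alpha/2$.

Consider a clean instance. If both distributions are within $\gamma/2$ of $P_1$ and $P_2$ respectively, then arm $1$ is within $\gamma$ of the best. If not, a test rejects with probability at least $1-\alpha/2$. So the evaluator is $(\gamma,\alpha)$-accurate. On the real log, the tests do not depend on $\theta$, and both accept with probability at least $1-\alpha$. ∎
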